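\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newcommand{\Algo}[1]{\textsc{#1}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Lost}{\mathrm{Lost}}
\newcommand{\Won}{\mathrm{Won}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Optimal Sample Complexity of Identifying Copeland Winners\\ in Dueling Bandits with Indifferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many noisy duels, each ending in a win, a loss or an indifference, are needed to find a Copeland winner among $n$ arms with error probability $\delta$.
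If all gaps are at least $\Delta$ and the winner is at most $\ell$ points short of a perfect score, the minimax expected number is of order $\Delta^{-2}\big(n\ell\ln(2\ell)+(n+\ell^2)\ln(1/\delta)\big)$.
We also find the leading constant for a wide range of $\ell$.
Without any restriction on $\ell$, the answer is $(1-\delta+o(1))\binom n2\ln(n/\delta)\big/\big(\Delta\ln\frac{1+\Delta}{1-\Delta}\big)$.
Finally, we give a parameter-free algorithm that attains the minimax order up to a $\ln\ln(1/\Delta)$ term and is exactly optimal on every instance as $\delta\to0$.
\end{abstract}

\section{INTRODUCTION}

In a dueling bandits problem \citep{YJ09}, a learner gathers information about $n$ arms by comparing two of them at a time. When the comparisons are made by people, or are sporting matches, some of them end undecided. The preferences may also be cyclic, so that no arm beats all others. A Copeland winner exists regardless: award one point for each opponent beaten and half a point for each tie, and take an arm with the most points.

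Bengs, Haddenhorst and H\"ullermeier \citep{BHH24} initiated the study of finding such an arm from ternary feedback. Their main results are an instance-dependent lower bound and an upper bound for their algorithm \Algo{POCOWISTA}. In the worst case over gaps at least $\Delta$, these are
\[
\Omega\Big(\frac{n^2}{\Delta^2}\ln\frac1\delta\Big)
\qquad\text{and}\qquad
O\Big(\frac{n^2}{\Delta^2}\ln\frac{n}{\delta\Delta}\Big).
\]
Three things are left open. The two bounds differ by a logarithmic factor. The upper bound pays for every pair, unless the preferences are transitive. On a given instance, the bounds can be arbitrarily far apart, and the lower one requires a unique winner. We address all three.

\paragraph{Outline and Contributions}
\begin{enumerate}
\item \textbf{Lower bounds (Section \ref{sec:lower}):} We prove a minimax lower bound with an explicit leading constant, in terms of the number $\ell$ of points that the winner may drop. It shows in particular that the $n^2\ln n$ term is necessary. We also give the optimal instance-dependent bound as $\delta\to0$, for any number of winners, with a closed form that is accurate within a factor of $8$.
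\item \textbf{A matching algorithm (Section \ref{sec:alg}):} The algorithm \Algo{Screen-Count} matches the minimax bound. This yields our main result, Corollary \ref{cor:main}, which gives the order of the sample complexity jointly in $n,\ell,\Delta,\delta$, and its leading constant whenever $\ell\to\infty$ and $\delta$ is not extremely small, or $\ell\gg\sqrt n$. No transitivity is assumed.
\item \textbf{Adapting to the instance (Section \ref{sec:adapt}):} A variant that knows neither $\ell$ nor $\Delta$ keeps the minimax order up to an iterated logarithm and attains the instance-dependent bound exactly.
\end{enumerate}

\section{PROBLEM FORMULATION}

The arms are $1,\dots,n$, with $n\ge2$. An instance $\bP=(P_e)_e$ assigns to each pair $e=\{j,z\}$ a distribution on the outcomes $j\succ z$, $j\cong z$ and $j\prec z$. A duel on $e$ is an independent draw from $P_e$. The \emph{gap} of $e$ is the difference between the two largest probabilities of $P_e$. Let $\cP_n$ be the set of instances whose gaps are all positive.

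A \emph{labeling} $\sigma$ assigns an outcome $\sigma_e$ to each pair. Put $c_{jz}(\sigma)=0,\frac12,1$ if this outcome is $j\succ z$, $j\cong z$, $j\prec z$, respectively. The \emph{deficit} of arm $j$ is $\ell_j(\sigma)=\sum_{z\ne j}c_{jz}(\sigma)$, and $\cC(\sigma)$ is the set of arms of least deficit. When $\sigma$ is omitted, each pair is labeled by the mode of $P_e$. Then $n-1-\ell_j$ is the Copeland score of $j$, the set $\cC=\cC(\bP)$ consists of the Copeland winners, and $\ell^*:=\min_j\ell_j\le(n-1)/2$.

A possibly randomized algorithm chooses duels adaptively, stops after $\tau=\sum_e\tau_e$ of them, and outputs an arm $\hat i$. It is \emph{$\delta$-correct} on a class if, on each instance of the class, it stops almost surely and $\prob(\hat i\notin\cC)\le\delta$.

Throughout, $0<\delta\le\frac14$, $0<\Delta\le\frac12$, and $\ell$ is an integer with $1\le\ell\le n/2$. Let $\cP(n,\ell,\Delta)$ be the class of instances with $\ell^*\le\ell$ and all gaps at least $\Delta$. For $\ell=\lfloor n/2\rfloor$ the first condition is void. The minimax sample complexity is
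\[
N(n,\ell,\Delta,\delta)=\inf\ \sup_{\bP\in\cP(n,\ell,\Delta)}\E_{\bP}[\tau],
\]
where the infimum is over algorithms that are $\delta$-correct on this class. We write
\[
L=\ln\frac1\delta,\qquad \lambda=\ln\frac{1+\Delta}{1-\Delta},\qquad D=\Delta\lambda,\qquad
\Phi(n,\ell,\delta)=2\ell(n-\ell)\ln\ell+2\ell^2L .
\]
Note that $2\Delta^2\le D\le3\Delta^2$ and $\lambda\le\ln3$. The letter $C$ denotes absolute constants, and $C_\eta$ denotes constants depending only on $\eta$.

\subsection{RELATED WORK}

Copeland winners were first sought from binary feedback in \citep{UCFN13,BSWCH13}. Regret minimization is treated in \citep{ZKWR15,KHN16}, where the number of losses of the winner already enters the bounds. For noiseless tournaments, Beretta et al.\ \citep{BNTV21} show that $\Theta(n\ell)$ lookups are necessary and sufficient. Our screening step is a noisy version of their idea of discarding arms that have lost too often. For Condorcet winners, finer instance-dependent results are due to Karnin \citep{K16}, whose guess-and-verify scheme we use in Section \ref{sec:adapt}, and to Saad, Thuot and Verzelen \citep{STV26}.

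The limit $\delta\to0$ on a fixed instance is understood in general for one-parameter exponential families \citep{GK16}, also with several correct answers \citep{DK19}. For binary feedback, the constant $T^*$ below and its attainability are a case of that theory, and we adapt its arguments to ternary feedback. What we add on this side is the closed form and the simultaneous minimax guarantee. Such asymptotics cannot detect the term $n\ell\ln\ell$.

Our minimax analysis is closest to the noisy query model of Feige et al.\ \citep{FRPU94}. The leading constant for a single threshold function was found in \citep{WGZW24,GLX25}. General lower bounds with a logarithmic factor, at fixed noise and error levels and with unspecified constants, are given in \citep{GLX25,GLX26}. We borrow two ideas from this line: counting with asymmetric sequential tests \citep{GLX25}, and reducing a lower bound to a noiseless search for the few bits that the noise has disguised \citep{FRPU94,GLX25}. The results for one threshold function do not simply add up over the arms, because the scores share their pairs and only one winner has to be named. We handle the shared pairs by a martingale second-moment inequality (Lemma \ref{lem:second}).

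\subsection{LOWER BOUNDS}\label{sec:lower}

\begin{theorem}\label{thm:lower}
\begin{itemize}
\item[(i)] $D\cdot N(n,\ell,\Delta,\delta)\ge(n-1)\ln\frac1{2.4\delta}$.
\item[(ii)] $D\cdot N(n,\ell,\Delta,\delta)\ge(1-\delta-o(1))\,\Phi(n,\ell,\delta)$ as $\ell\to\infty$, uniformly in $n\ge2\ell$, $\Delta$ and $\delta$.
\end{itemize}
Both bounds already hold for instances without indifferences.
\end{theorem}

The proof is in Appendix \ref{app:lower}. To interpret the bound, write
\[
\Phi=2\ell^2\ln(\ell/\delta)+2\ell(n-2\ell)\ln\ell .
\]
About $2\ell$ arms can be in contention at once. Each pair of contenders needs evidence $\ln(\ell/\delta)$. Each pair of a contender and another arm needs evidence $\ln\ell$, since otherwise some of the contender's losses go unnoticed. One duel supplies evidence $D$.

We turn to a fixed $\bP\in\cP_n$. For a pair $e$ and an outcome $a$, let $d_e(a)$ be the minimum of $\KL(P_e,Q)$ over distributions $Q$ that have $a$ among their modes. Define
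\begin{equation}\label{eq:T}
T^*(\bP)=\min_{i\in\cC(\bP)}\ \min\Big\{\sum_ew_e:\ w\ge0,\ \ \sum_ew_ed_e(\sigma_e)\ge1\text{ for all $\sigma$ with } i\notin\cC(\sigma)\Big\}.
\end{equation}
For the closed form, we count in half points. A \emph{claim} $(j,z,v)$, where $v\in\{\frac12,1\}$, is the statement $c_{jz}\ge v$. Let $\Lost(j)$ be the set of the $2\ell_j$ true claims $(j,\cdot,\cdot)$, and $\Won(i)$ the set of the $2(n-1)-2\ell_i$ true claims $(\cdot,i,\cdot)$. For a true claim $\varphi$ on the pair $e(\varphi)$, let $d_\varphi$ be the least $d_{e(\varphi)}(a)$ over the outcomes $a$ that falsify it. For a set $X$ of true claims with values $d_{(1)}\ge d_{(2)}\ge\dots$, put $f(X,0)=0$ and
\[
f(X,\rho)=\min_{\rho\le m\le|X|}\frac1{m-\rho+1}\sum_{t=1}^m\frac1{d_{(t)}}\qquad(\rho=1,\dots,|X|).
\]
This is the price of confirming that at least $\rho$ claims of $X$ hold. An expression of this type appears in the regret analysis of \citep{KHN16}. With $\rho$ ranging over integers, let
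\[
H(\bP)=\min_{i\in\cC(\bP)}\ \min_{2\ell_i\le\rho\le\min_{j\ne i}2\ell_j}\Big\{f\big(\Won(i),2(n-1)-\rho\big)+\sum_{j\ne i}f\big(\Lost(j),\rho\big)\Big\}.
\]

\begin{theorem}\label{thm:inst}
Let $\bP\in\cP_n$.
\begin{itemize}
\item[(i)] Every family of algorithms that are $\delta$-correct on $\cP_n$ satisfies $\liminf_{\delta\to0}\E_{\bP}[\tau]/L\ge T^*(\bP)$. If the winner is unique, then $\E_{\bP}[\tau]\ge T^*(\bP)\ln\frac1{2.4\delta}$ for every $\delta$.
\item[(ii)] $H(\bP)/8\le T^*(\bP)\le H(\bP)$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:inst}. By Theorem \ref{thm:ada}, no larger constant is valid on any instance. The gain over Theorem 2.1 of \citep{BHH24} is unbounded. For example, reverse one pair of a regular tournament on five arms. The winner now has score $3$ and beats an arm of score $2$. As the gap of that single pair tends to zero, $T^*$ diverges, because reversing the pair changes the winner. The earlier bound stays bounded, as it sees only the easiest loss of each arm.

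\section{LEARNING ALGORITHM}\label{sec:alg}

To match Theorem \ref{thm:lower}, an algorithm must find the contenders cheaply and then spend different amounts of evidence on different pairs. We therefore use a mode test with a separate threshold for each outcome.

\subsection{MODE IDENTIFICATION}

A \emph{test} of a pair receives a threshold $x_a>0$ for each outcome $a$. It makes fresh duels and keeps the counts $n_a(t)$ of the outcomes among the first $t$. It stops and reports $a$ as soon as $V_{ab}(t)\ge e^{x_a}$ for both $b\ne a$. The \emph{tuned} test uses
\[
V_{ab}(t)=e^{\lambda(n_a(t)-n_b(t))}.
\]
The \emph{mixture} test with scale $g\in(0,1]$ follows Robbins' method of mixtures \citep{R70} and uses
\[
V_{ab}(t)=\sum_{r\ge1}\frac{\exp\big(\gamma_r(n_a(t)-n_b(t))-t\gamma_r^2/2\big)}{r(r+1)},\qquad\gamma_r=2^{1-r}g .
\]
We call the threshold of the true mode the \emph{charge} of the test.

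\begin{lemma}\label{lem:test}
Consider a test with charge $x$ on a pair with gap at least $\Delta$. For the mixture test, assume $\Delta\le g$. Each wrong outcome $a$ is reported with probability at most $e^{-x_a}$. The expected number of duels is at most $((1+\eta)x+C_\eta)/D$ for the tuned test, for every $\eta\in(0,1]$. For the mixture test it is at most $C(x+\ln\ln(4g/\Delta))/\Delta^2$.
\end{lemma}

The mixture test does not depend on $\Delta$, so it is valid on every pair with a positive gap.

\subsection{SCREEN-COUNT}

The inputs are an integer $1\le k\le n/2$, an error level $\delta$, and $\eta\in(0,\frac1{32}]$. Put $K=(1+\eta)k$ and
\[
x_1=\ln\frac k\eta,\quad x_2=\ln\frac{k^2}\eta,\quad x_3=\ln\frac{k^2}{\eta\delta},\qquad
\bar x_1=\ln\frac n{\eta\delta},\quad \bar x_2=\bar x_3=\ln\frac{nk}{\eta\delta}.
\]
Note that $\bar x_v\ge x_v$. A \emph{level-$v$ count} of arm $j$ goes through a list of opponents $z$ for as long as its running total is at most $k$. It tests $\{j,z\}$ with threshold $x_v$ for $j\succ z$ and threshold $\bar x_v$ for the other two outcomes, and it adds the reported $c_{jz}$ to the total. Its value is the final total, capped at $k+\frac12$.

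\medskip\noindent\textbf{Algorithm 1:} \Algo{Screen-Count}$(k,\delta,\eta)$
\begin{enumerate}
\item \emph{Screen.} Let $S$ be the set of all arms. In round $r=1,2,\dots$, split $S$ into groups with sizes between $8k$ and $16k$. If $|S|\le16k$, use a single group instead and make this round the last. Test all pairs within groups, with every threshold equal to
\[
t_r=\frac{12k+r+\ln(1/(\eta\delta))}{\eta k}.
\]
Keep in $S$ the arms whose reported deficit within their group is at most $K$.
\item \emph{Count.} Test each pair inside $S$ once, with every threshold equal to $\bar x_1$. For $j\in S$, let $u_j$ be the value of a level-1 count against the arms outside $S$, with the total starting at the deficit just reported for $j$ inside $S$. Give each arm of $S$ level $1$.
\item \emph{Recount.} While some $j\in S$ has $u_j\le k$, take the smallest index $j$ that minimizes $u_j$. If $j$ has level $3$, return it. Otherwise raise its level by one and replace $u_j$ by a count at the new level, starting from zero, against all other arms. If the loop ends, return nothing.
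\end{enumerate}

An overestimated deficit could eliminate the winner, so reported losses and ties need strong evidence from the start. An underestimate at levels 1 and 2 only causes a recount, so reported wins need little.

\begin{theorem}\label{thm:upper}
Let $\eta\in(0,\frac1{32}]$. With probability $(1-32\eta)\delta$, output arm $1$ at once. Otherwise run \Algo{Screen-Count}$(\ell,\delta,\eta)$ with the tuned test, and output arm $1$ if it returns nothing. This algorithm is $\delta$-correct on $\cP(n,\ell,\Delta)$, and on this class
\[
D\cdot\E[\tau]\le(1-\delta+C\eta)\,\Phi(n,\ell,\delta)+C_\eta\,n(\ell+L).
\]
\end{theorem}

The proof is in Appendix \ref{app:upper}. The initial coin toss is a device known from noisy search \citep{BH08} and serves only to obtain the factor $1-\delta$.

\begin{corollary}\label{cor:main}
With absolute implied constants,
\[
N(n,\ell,\Delta,\delta)=\Theta\left(\frac{n\ell\ln(2\ell)+(n+\ell^2)\ln(1/\delta)}{\Delta^2}\right).
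\]
If $\ell\to\infty$, and either $n=o(\ell^2)$ or $L=o(\ell\ln\ell)$, then $N=(1-\delta+o(1))\Phi/D$. In particular, as $n\to\infty$, uniformly in $\Delta$ and $\delta$,
\[
N(n,\lfloor n/2\rfloor,\Delta,\delta)=(1-\delta+o(1))\,\frac{\binom n2\ln(n/\delta)}{\Delta\ln\frac{1+\Delta}{1-\Delta}} .
\]
\end{corollary}

\begin{proof}
For the order, the upper bound is Theorem \ref{thm:upper} with $\eta=\frac1{32}$. For the lower bound, use both parts of Theorem \ref{thm:lower} if $\ell$ exceeds a large absolute constant, and part (i) otherwise. Under the further conditions, $n(\ell+L)=o(\Phi)$, and we let $\eta\to0$.
\end{proof}

Since the lower bound uses only binary instances, allowing indifferences does not change the leading constant.

\section{ADAPTING TO THE INSTANCE}\label{sec:adapt}

The algorithm above is told $\ell$ and $\Delta$. The next one needs neither and is correct on all of $\cP_n$. Its calls to \Algo{Screen-Count} use $\eta=\frac1{32}$, fresh duels, and the mixture test with scale $g$.

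\medskip\noindent\textbf{Algorithm 2:} \Algo{Ada-Screen-Count}$(\delta)$
\begin{enumerate}
\item \emph{Guess.} If $L<n^8$, go to step 3. Otherwise duel each pair $\lceil\sqrt L\rceil$ times and form the empirical instance $\widehat{\bP}$. If one of its gaps is below $L^{-1/8}$, or if $T^*(\widehat{\bP})>L$, go to step 3. Otherwise let $(i,w)$ solve \eqref{eq:T} for $\widehat{\bP}$.
\item \emph{Verify.} For $s=1,\dots,\lceil2L\rceil$, bring the number of new duels on each pair $e$ up to $m_e=\lceil sw_e\rceil+\lceil\sqrt L\rceil$. Compute $\tilde d_e(\cdot)$ from the empirical distributions $\widetilde P_e$ of these duels. Stop and output $i$ if
\[
\sum_em_e\tilde d_e(\sigma_e)\ge L+3n^2\ln L\quad\text{for all $\sigma$ with } i\notin\cC(\sigma).
\]
\item \emph{Double.} In stage $r=0,1,\dots$, put $k_r=\min\{2^r,\lfloor n/2\rfloor\}$ and $\alpha_r=4^{-r-1}$. Run \Algo{Screen-Count} with $(k_r,\alpha_r)$. If it returns an arm, run it with $(k_r,\alpha_r\delta)$. If this second run returns an arm, stop and output that arm.
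\end{enumerate}

The labelings need not be enumerated. For fixed $i,j$, a cheapest labeling with $\ell_j(\sigma)<\ell_i(\sigma)$ is found by dynamic programming over the pairs meeting $i$ or $j$, with the running difference of deficits as the state. This evaluates the stopping rule and separates the constraints of \eqref{eq:T} in polynomial time.

\begin{theorem}\label{thm:ada}
For every $g\in(0,1]$, \Algo{Ada-Screen-Count} is $\delta$-correct on $\cP_n$ and has the following properties.
\begin{itemize}
\item[(i)] For all $\ell$, all $\Delta\le g$ and all $\bP\in\cP(n,\ell,\Delta)$,
\[
\E_{\bP}[\tau]\le\frac C{\Delta^2}\Big(n\ell\ln(2\ell)+(n+\ell^2)\ln\frac1\delta+n\ell\ln\ln\frac{4g}\Delta\Big).
\]
\item[(ii)] For every $\bP\in\cP_n$, $\ \lim_{\delta\to0}\E_{\bP}[\tau]/\ln(1/\delta)=T^*(\bP)$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:ada}. With $g=1$ the algorithm is parameter-free. The choice $g=\Delta$ shows that the order in Corollary \ref{cor:main} is unchanged if correctness is demanded on all of $\cP_n$, as in \citep{BHH24}.

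\section{CONCLUSION}

We have determined the minimax order of Copeland winner identification in all four parameters, its leading constant for a wide range of $\ell$, and the optimal cost of each instance as $\delta\to0$.

Our bounds concern expectations, as do the lower bounds of \citep{BHH24}, whereas their upper bound holds with probability $1-\delta$. High quantiles of $\tau$ can behave differently from its mean \citep{STV26}, and we have not determined them. We also leave open the constant of the term $n\ln(1/\delta)$, the leading minimax constant when $\Delta$ is unknown, and whether the iterated logarithm in Theorem \ref{thm:ada} must carry the factor $n\ell$.

\begin{thebibliography}{99}\small
\bibitem{BH08} M. Ben-Or and A. Hassidim. The Bayesian learner is optimal for noisy binary search (and pretty good for quantum as well). FOCS, 2008.
\bibitem{BHH24} V. Bengs, B. Haddenhorst and E. H\"ullermeier. Identifying Copeland winners in dueling bandits with indifferences. AISTATS, 2024. arXiv:2310.00750.
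\bibitem{BNTV21} L. Beretta, F. M. Nardini, R. Trani and R. Venturini. An optimal algorithm for finding champions in tournament graphs. arXiv:2111.13621.
\bibitem{BSWCH13} R. Busa-Fekete, B. Sz\"or\'enyi, P. Weng, W. Cheng and E. H\"ullermeier. Top-$k$ selection based on adaptive sampling of noisy preferences. ICML, 2013.
\bibitem{DK19} R. Degenne and W. M. Koolen. Pure exploration with multiple correct answers. NeurIPS, 2019.
\bibitem{FRPU94} U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. SIAM J. Comput. 23, 1994.
\bibitem{GK16} A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.
\bibitem{GMS19} A. Garivier, P. M\'enard and G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. Math. Oper. Res. 44, 2019.
\bibitem{GLX25} Y. Gu, X. Li and Y. Xu. Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. COLT, 2025. arXiv:2502.04632.
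\bibitem{GLX26} Y. Gu, X. Li and Y. Xu. A unified lower bound on the noisy query complexity of Boolean functions. arXiv:2606.11448.
\bibitem{K16} Z. Karnin. Verification based solution for structured MAB problems. NIPS, 2016.
\bibitem{KCG16} E. Kaufmann, O. Capp\'e and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR 17, 2016.
\bibitem{KHN16} J. Komiyama, J. Honda and H. Nakagawa. Copeland dueling bandit problem: regret lower bound, optimal algorithm, and computationally efficient algorithm. ICML, 2016.
\bibitem{R70} H. Robbins. Statistical methods related to the law of the iterated logarithm. Ann. Math. Statist. 41, 1970.
\bibitem{STV26} E. M. Saad, V. Thuot and N. Verzelen. The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189.
\bibitem{UCFN13} T. Urvoy, F. Clerot, R. F\'eraud and S. Naamane. Generic exploration and $K$-armed voting bandits. ICML, 2013.
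\bibitem{WGZW24} Z. Wang, N. Ghaddar, B. Zhu and L. Wang. Noisy computing of the threshold function. arXiv:2403.07227.
\bibitem{YJ09} Y. Yue and T. Joachims. Interactively optimizing information retrieval systems as a dueling bandits problem. ICML, 2009.
\bibitem{ZKWR15} M. Zoghi, Z. Karnin, S. Whiteson and M. de Rijke. Copeland dueling bandits. NIPS, 2015.
\end{thebibliography}

\appendix

\section{List of Symbols}

\begin{tabular}{ll}
\hline
$\ell_j,\ \ell^*,\ \cC$ & deficit of arm $j$, least deficit, set of Copeland winners\\
$\cP_n,\ \cP(n,\ell,\Delta)$ & instances with positive gaps; those with $\ell^*\le\ell$ and gaps at least $\Delta$\\
$\tau,\ \tau_e,\ \hat i$ & number of duels, number of duels on $e$, output\\
$L,\ \lambda,\ D$ & $\ln(1/\delta)$, \ $\ln\frac{1+\Delta}{1-\Delta}$, \ $\Delta\lambda$\\
$N,\ \Phi$ & minimax sample complexity, \ $2\ell(n-\ell)\ln\ell+2\ell^2L$\\
$d_e(a)$ & least divergence needed to make $a$ a mode of $P_e$\\
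$T^*,\ H$ & instance-dependent constant and its closed-form approximation\\
\hline
\end{tabular}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We use the standard change-of-measure inequality \citep{KCG16,GMS19}. If an event determined at the stopping time has probability at least $1-\delta$ under $\bP$ and at most $\delta$ under $\mathbf Q$, then
\begin{equation}\label{eq:com}
\sum_e\E_{\bP}[\tau_e]\,\KL(P_e,Q_e)\ge\ln\frac1{2.4\delta}.
\end{equation}

We identify a tournament $G$ with the binary instance in which each duel agrees with $G$ with probability $(1+\Delta)/2$. Its gaps equal $\Delta$. Write $G^e$ for $G$ with the pair $e$ reversed. The divergence between $G$ and $G^e$ on that pair is $D$. Fix an algorithm that is $\delta$-correct on the tournaments with $\ell^*\le\ell$. We may assume that $\E[\tau]$ is finite on each of them.

\begin{proof}[Proof of part (i)]
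Let $G$ be the transitive tournament $1\succ2\succ\dots\succ n$. For $j\ge2$, reversing all pairs $\{i,j\}$ with $i<j$ makes $j$ the unique winner, with deficit $0$. By \eqref{eq:com}, $D\sum_{i<j}\E_G[\tau_{\{i,j\}}]\ge\ln\frac1{2.4\delta}$ for this $j$. Sum over $j$.
\end{proof}

Part (ii) needs three lemmas. Under $G$, let $Z_e(t)$ be the number of duels on $e$ up to time $t$ that agree with $G$, minus the number that disagree. For an integer $h\ge1$, call $e$ \emph{$h$-settled} if $Z_e$ reaches $h$ by time $\tau$. Put $W=e^{\lambda h}$. All tournaments in the lemmas are assumed to have $\ell^*\le\ell$.

\begin{lemma}\label{lem:cost}
$D\,\E_G[\tau_e]\ge\lambda h\,\prob_G(e\text{ is $h$-settled})-1$.
\end{lemma}

\begin{proof}
The process $e^{-\lambda Z_e}$ is a martingale. Hence $\prob(\sup_t(-Z_e(t))\ge u)\le e^{-\lambda u}$, and $\E\sup_t(-Z_e(t))\le1/\lambda$. Let $\tau'$ be the minimum of $\tau$ and the hitting time of $h$. By Wald's identity,
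\[
\Delta\,\E[\tau_e]\ge\E[Z_e(\tau')]\ge h\,\prob(e\text{ is $h$-settled})-1/\lambda. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:second}
Let $F$ be a nonempty set of pairs, and let $A$ be an event determined at time $\tau$ with $\prob_G(A)\le\delta$. Then
\[
\frac1{|F|}\sum_{e\in F}\prob_{G^e}(A,\ e\text{ is not $h$-settled})\le\delta+\sqrt{\frac{\delta W}{|F|}} .
\]
\end{lemma}

\begin{proof}
Orient $Z_e$ according to $G^e$. The likelihood ratio of $G^e$ to $G$ is then $e^{\lambda Z_e}$. Let $M_e$ be this process, stopped when it hits $W$. Under $G$ it is a martingale with values in $[0,W]$ that starts at $1$. Only one pair is dueled at a time, so $M_eM_{e'}$ is also a bounded martingale for $e\ne e'$. Thus the variables $M_e(\tau)$ have mean $1$, are uncorrelated, and satisfy $\E_G[M_e(\tau)^2]\le W$. If $e$ is not settled, $M_e(\tau)$ equals the likelihood ratio. By Cauchy--Schwarz, the sum in the statement is therefore at most
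\[
\E_G\Big[\mathbf 1_A\sum_{e\in F}M_e(\tau)\Big]\le|F|\,\prob_G(A)+\sqrt{\prob_G(A)\,|F|\,W}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:hidden}
Fix a tournament except for $b$ pairs containing an arm $j$. Under $\prob_0$, arm $j$ loses a uniformly random set of $y\ge1$ of these pairs. Under $\prob_1$, it loses a uniformly random set of $y-1$ of them. Let $0\le r\le b-y$ be an integer. Let $A$ be an event determined at time $\tau$ on which the lead of $j$ (duels won minus duels lost) has reached $h$ on at most $r$ of the $b$ pairs. Then
\[
\prob_0(A)\le\prob_1(A)+\frac y{b-r}+2\sqrt{\frac{bW}{y(b-r)}} .
\]
\end{lemma}

\begin{proof}
Draw in advance the infinite sequence of outcomes of each pair, and put $q=1/W$. On a won pair the lead reaches $h$ almost surely. A finite path that first reaches $h$ at its last step is exactly $q$ times as likely on a lost pair as on a won pair. So on a lost pair the lead reaches $h$ with probability $q$. In that case we call the pair \emph{hidden}, and its path up to the first passage has the same law as on a won pair. The other lost pairs are \emph{exposed}.

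Condition on the number $v$ of exposed pairs. Their positions and outcome sequences have the same law under $\prob_0$ and $\prob_1$. The other $c=b-v$ pairs have i.i.d.\ initial paths, independent of the uniformly random subset of them that is hidden. Whether such a pair is hidden affects nothing until the algorithm has seen its lead reach $h$. By exchangeability, we may therefore assign the statuses in the order of these passages, reading them from a uniformly random binary word of length $c$ with one $1$ for each hidden pair.

The event $A$ fails as soon as an $(r+1)$st letter is needed. So its conditional probability given $v$ and the first $r$ letters is the same under both laws. If $R$ is the likelihood ratio of these data under $\prob_1$ versus $\prob_0$, then $\prob_0(A)-\prob_1(A)\le\E_0(1-R)_+$.

Under $\prob_0$, let $u=y-v\sim\mathrm{Bin}(y,q)$, and let $X$ be the number of ones among the last $c-r$ letters. For $X\ge1$, using $c-u=b-y$,
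\[
R=\frac u{yq}\cdot\frac{\binom{c-r}{X-1}\big/\binom c{u-1}}{\binom{c-r}X\big/\binom cu}
=\frac{X(b-y+1)}{yq\,(c-r-X+1)}\ \ge\ R':=\frac{X(b-y)}{yq\,(b-r)} .
\]
The bound $R\ge R'$ also holds for $X=0$. Given $u$, the variable $X$ is hypergeometric with mean $u(1-r/c)$, and its variance is at most its mean. Since $b-y\le c\le b$,
\[
\E_0[R'\mid u]\ge\frac u{yq}\Big(1-\frac y{b-r}\Big),\qquad \E_0\big[\mathrm{Var}(R'\mid u)\big]\le\frac b{yq(b-r)} .
\]
Finally, $\E_0|1-u/(yq)|\le(yq)^{-1/2}$. Hence
\[
\E_0(1-R')_+\le\frac y{b-r}+\frac1{\sqrt{yq}}+\sqrt{\frac b{yq(b-r)}},
\]
which implies the claim.
\end{proof}

\begin{proof}[Proof of part (ii)]
Every $o(1)$ refers to $\ell\to\infty$ and is uniform in the other parameters. Put
\[
\varepsilon=\frac1{\ln\ell},\quad m=\lfloor2(1-\varepsilon)\ell\rfloor,\quad b=n-m,\quad Y=\varepsilon^3\ell,\quad\theta=\Big\lceil\frac{m-1}2+Y\Big\rceil .
\]
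Then $b\ge2\varepsilon\ell$ and $2Y\le\varepsilon^2b$. For large $\ell$ we also have $\theta+1\le\ell<3m/4$. Call the first $m$ arms \emph{top} and the others \emph{bottom}. A pair of top arms is \emph{inner}, and a pair of a top and a bottom arm is \emph{outer}.

\medskip\noindent\textbf{The prior.}
Fix any orientation of the pairs of bottom arms. Orient the inner pairs by fair coins, and independently mark each top arm with probability $\varepsilon$. For a top arm $j$, let $y_j$ be the number of further losses that would bring its deficit to $\theta+1$ if it is marked, and to $\theta$ otherwise. Discard the draw unless every $y_j$ lies in $[Y/2,2Y]$. Then let each top arm $j$ lose to an independent, uniformly random set of $y_j$ bottom arms and beat the others.

By Hoeffding's inequality, the discarded mass is at most $2m\exp(-\Omega(\varepsilon^6\ell))=o(1)$. We do not renormalize, and we write $\mu$ for the resulting measure and $\prob_\mu=\sum_G\mu(G)\prob_G$. The marks can be read off the deficits. A tournament in the support with $M$ marks has mass
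\begin{equation}\label{eq:mass}
\mu(G)=2^{-\binom m2}\,\varepsilon^M(1-\varepsilon)^{m-M}\prod_{j\le m}\binom b{y_j}^{-1}.
\end{equation}

Call $G$ \emph{good} if no bottom arm beats more than $m/4$ top arms. In that case every bottom arm has deficit above $\ell$. The tournaments that are not good have mass at most
\[
b\,2^m(2Y/b)^{m/4}\le2Y\,2^m\varepsilon^{2(m/4-1)}=o(1).
\]
Every tournament used below has a top arm of deficit at most $\theta+1$, so it lies in the class.

\medskip\noindent\textbf{Claim 1.} For $h_1=\lfloor\lambda^{-1}\ln(\varepsilon^3\ell/\delta)\rfloor$,
\[
\sum_{e\text{ inner}}\prob_\mu(e\text{ is $h_1$-settled})\ge(1-\delta-o(1))\binom m2 .
\]

\noindent\textbf{Proof of Claim 1.}
Call $(G,e)$ a \emph{flag} if $G$ is a good tournament in the support, $e$ is an inner pair of two unmarked arms, and the loser $j$ of $e$ beats at least $\varepsilon m/4$ marked arms. Before discarding, the number of marked arms beaten by a given top arm is $\mathrm{Bin}(m-1,\varepsilon/2)$. Hence $\sum_{\text{flags}}\mu(G)=(1-o(1))\binom m2$.

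Group the flags by the tournament $G'=G^e$. In $G'$, the arm $j$ has deficit $\theta-1$ and is the unique winner, so $G'$ determines $j$. Let $F$ be the set of inner pairs $\{j,z\}$ such that, in $G'$, arm $j$ beats $z$ and $z$ has deficit $\theta+1$. Every flag of the group has the form $((G')^{e'},e')$ with $e'\in F$.

Conversely, let $e'\in F$. The tournament $(G')^{e'}$ has the same outer pairs as $G$, all its top deficits lie in $\{\theta,\theta+1\}$, and it has as many marks as $G$. In it, both arms of $e'$ are unmarked, and $j$ beats $|F|-1$ marked arms, just as in $G$. So $((G')^{e'},e')$ is a flag. The group thus consists of $|F|>\varepsilon m/4$ flags, and by \eqref{eq:mass} they have equal mass.

Apply Lemma \ref{lem:second} to $G'$, $F$ and $A=\{\hat i\ne j\}$. Here $\delta W/|F|\le4\varepsilon^2\ell/m=o(1)$. Summing over the groups gives
\[
\sum_{\text{flags }(G,e)}\mu(G)\,\prob_G\big(\hat i\text{ is not the loser of $e$, and $e$ is not $h_1$-settled}\big)\le(\delta+o(1))\binom m2 .
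\]
The output is the loser of at most $m$ inner pairs, and the claim follows. \hfill$\blacksquare$

\medskip\noindent\textbf{Claim 2.} For $h_2=\lfloor\lambda^{-1}\ln(\varepsilon^6\ell)\rfloor$,
\[
\sum_{e\text{ outer}}\prob_\mu(e\text{ is $h_2$-settled})\ge(1-\delta-o(1))\,mb .
\]

\noindent\textbf{Proof of Claim 2.}
Let $r=\lfloor(1-\varepsilon)b\rfloor$. For a top arm $j$, let $A_j$ be the event that $\hat i\ne j$ and that the lead of $j$ reaches $h_2$ on at most $r$ outer pairs. Condition on the marks, with $j$ unmarked, and on all pairs other than the outer pairs of $j$. Lemma \ref{lem:hidden} applies with $y=y_j$, and its error term is at most $\varepsilon+2\sqrt{2\varepsilon^2}=o(1)$.

The law $\prob_1$ is obtained by drawing $G$ as under $\prob_0$ and reversing a uniformly random outer loss of $j$. If $G$ is good, this makes $j$ the unique winner, and $A_j$ then has probability at most $\delta$. The cases in which $j$ is marked or $G$ is not good have mass $o(1)$. Averaging gives $\prob_\mu(A_j)\le\delta+o(1)$.

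Outside $A_j\cup\{\hat i=j\}$, the lead of $j$ reaches $h_2$ on more than $r$ outer pairs. At least $r-2Y=(1-o(1))b$ of them are won by $j$ and are therefore settled. Sum over $j$, using $\sum_j\prob_\mu(\hat i=j)\le1$. \hfill$\blacksquare$

\medskip
Since $\lambda\le\ln3$, we have $\lambda h_1=(1-o(1))\ln(\ell/\delta)$ and $\lambda h_2=(1-o(1))\ln\ell$. Lemma \ref{lem:cost} and the two claims give
\[
D\sum_G\mu(G)\,\E_G[\tau]\ge(1-\delta-o(1))\Big(\binom m2\ln\frac\ell\delta+mb\ln\ell\Big).
\]
As $m=(1-o(1))2\ell$ and $b\ge n-2\ell$, the bracket is at least $(1-o(1))\Phi$. The measure $\mu$ has mass at most $1$, which completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:inst}}\label{app:inst}

The number $d_e(a)$ is finite, and it vanishes exactly when $a$ is the mode. Since
\[
\KL(P,(1-t)Q+tQ')\le\KL(P,Q)-\ln(1-t),
\]
it is also the infimum over distributions $Q$ with full support and unique mode $a$. As a function of $P_e$ it is therefore upper semicontinuous. It is also lower semicontinuous, being the minimum of a jointly lower semicontinuous function over a compact set. Near $\bP\in\cP_n$, the modes do not change and the nonzero coefficients in \eqref{eq:T} change by factors close to $1$. Hence $T^*$ is continuous on $\cP_n$.

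\begin{proof}[Proof of part (i)]
Fix $\gamma\in(0,\frac14)$. If $a$ is the mode of $P_e$, put $Q_{e,a}=P_e$. Otherwise choose $Q_{e,a}$ with full support, unique mode $a$, and $\KL(P_e,Q_{e,a})\le(1+\gamma)d_e(a)$. Put $\mathbf Q_\sigma=(Q_{e,\sigma_e})_e$.

If $i$ is the unique winner, apply \eqref{eq:com} to the event $\{\hat i=i\}$ and to each $\mathbf Q_\sigma$ with $i\notin\cC(\sigma)$, and let $\gamma\to0$. This shows that $w_e=\E_{\bP}[\tau_e]/\ln\frac1{2.4\delta}$ is feasible in \eqref{eq:T}.

In general, let $\Lambda_\sigma(t)$ be the log-likelihood ratio of $\bP$ to $\mathbf Q_\sigma$, and let $t_\delta=(1-3\gamma)T^*L$. Under $\bP$, the process
\[
\Lambda_\sigma(t)-\sum_e\tau_e(t)\,\KL(P_e,Q_{e,\sigma_e})
\]
is a martingale with bounded increments, where $\tau_e(t)$ counts the duels on $e$ up to time $t$. By Doob's inequality, with probability $1-o(1)$ as $\delta\to0$, none of these finitely many martingales exceeds $\gamma L$ by time $t_\delta$.

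Suppose in addition that $\tau\le t_\delta$ and $\hat i\in\cC(\bP)$. By \eqref{eq:T}, some $\sigma$ satisfies $\hat i\notin\cC(\sigma)$ and $\sum_e\tau_ed_e(\sigma_e)\le\tau/T^*$. For this $\sigma$ we get $\Lambda_\sigma(\tau)\le(1-\gamma)L$. But for each fixed $\sigma$,
\[
\prob_{\bP}\big(\hat i\notin\cC(\sigma),\ \Lambda_\sigma(\tau)\le(1-\gamma)L\big)\le e^{(1-\gamma)L}\delta=\delta^\gamma .
\]
So $\prob_{\bP}(\tau\le t_\delta)\to0$. Now let $\gamma\to0$.
\end{proof}

\begin{proof}[Proof of part (ii)]
\emph{Upper bound.} Take $(i,\rho)$ attaining $H$. For each term $f(X,\rho')$ with $\rho'\ge1$, take its minimizer $m$. For each of the $m$ claims $\varphi\in X$ with the largest $d_\varphi$, add $1/((m-\rho'+1)d_\varphi)$ to $w_{e(\varphi)}$. Starting from $w=0$, this gives $\sum_ew_e=H$.

If $i\notin\cC(\sigma)$, then $2\ell_i(\sigma)>\rho$, or $2\ell_j(\sigma)<\rho$ for some $j\ne i$. So for one of the terms $f(X,\rho')$, fewer than $\rho'$ claims of $X$ hold under $\sigma$. At least $m-\rho'+1$ of its chosen claims are then false, and each contributes at least $1/(m-\rho'+1)$ to $\sum_ew_ed_e(\sigma_e)$. Hence $w$ is feasible.

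\emph{Lower bound.} Take $(i,w)$ attaining $T^*$, and give each true claim the weight $q_\varphi=w_{e(\varphi)}d_\varphi$. Let $X_0$ be a largest subset of $\Won(i)$ of weight below $\frac12$, and put $\rho=2\ell_i+|X_0|$.

Suppose that for some $j\ne i$, a set $X_1\subseteq\Lost(j)$ with $|X_1|\ge2\ell_j-\rho+1$ has weight below $\frac12$. On any one pair, including $\{i,j\}$, the claims of $X_0\cup X_1$ concern the same ordered pair of arms. Relabel that pair by the cheapest outcome that falsifies the weakest of them, which falsifies them all. The resulting $\sigma$ has $2\ell_i(\sigma)\ge\rho>2\ell_j(\sigma)$ and $\sum_ew_ed_e(\sigma_e)<1$, a contradiction.

The case $X_1=\emptyset$ shows that $\rho\le2\ell_j$, so $(i,\rho)$ is admissible in $H$. Moreover, for each of its terms $f(X,\rho')$ with $\rho'\ge1$, any $|X|-\rho'+1$ claims of $X$ have weight at least $\frac12$. For $X=\Won(i)$ this follows from the maximality of $X_0$. With $m(t)=|\{\varphi\in X:q_\varphi>t\}|$,
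\[
\sum_{\varphi\in X}w_{e(\varphi)}=\int_0^\infty\sum_{\varphi\in X:\,q_\varphi>t}\frac1{d_\varphi}\,dt\ \ge\ f(X,\rho')\int_0^\infty(m(t)-\rho'+1)_+\,dt\ \ge\ \frac12f(X,\rho'),
\]
because the last integral is the sum of the $|X|-\rho'+1$ smallest weights. Each pair carries two true claims, and each claim lies in at most two of the sets $X$. Summing gives $4T^*\ge H/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma \ref{lem:test}]
Let $b$ be the mode and $a\ne b$, with probabilities $p_b$ and $p_a$. From $p_b-p_a\ge\Delta(p_a+p_b)$ we get $p_a\le e^{-\lambda}p_b$, so the tuned $V_{ab}$ is a supermartingale. By Hoeffding's lemma, so is the mixture $V_{ab}$. Both start at $1$, and Ville's inequality gives the error bound.

If the tuned test is still running after $t\ge(1+\eta)x/D$ duels, then $n_b(t)-n_a(t)<t\Delta/(1+\eta)$ for some $a\ne b$. By Hoeffding's inequality this has probability at most $2e^{-t\eta^2\Delta^2/8}$. Sum over $t$.

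For the mixture test, take the least $r$ with $\gamma_r\le\Delta$. Then $\gamma_r>\Delta/2$ and $r\le\log_2(4g/\Delta)$. Except with probability $2e^{-t\Delta^2/32}$, both differences $n_b(t)-n_a(t)$ are at least $3t\Delta/4$, and then $V_{ba}(t)\ge e^{t\Delta^2/8}/(r(r+1))$. Sum over $t\ge8\big(x+\ln(r(r+1))\big)/\Delta^2$.
\end{proof}

\begin{lemma}\label{lem:main}
Suppose that the tests stop almost surely and satisfy the error bound of Lemma \ref{lem:test}. With probability at least $1-32\eta\delta$, \Algo{Screen-Count}$(k,\delta,\eta)$ returns a Copeland winner if $\ell^*\le k$, and returns nothing if $\ell^*>k$. It makes at most $Cnk$ tests. Their expected total charge is at most
\[
(1+C\eta)\,\Phi(n,k,\delta)+C_\eta\,n(k+L).
\]
\end{lemma}

\begin{proof}
\textbf{Screening.} If $s$ arms of a group survive, their reported deficits against one another sum to $\binom s2$. So $s\le2K+1\le4k$. Every round before the last therefore at least halves $S$, and the final size $s=|S|$ satisfies $s\le2K+1$. Round $r$ makes at most $8kn2^{1-r}$ tests. Hence step 1 makes $O(nk)$ tests, of total charge at most $C_\eta n(k+L)$. Steps 2 and 3 make at most $3sn$ tests.

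Suppose $\ell^*\le k$, and fix a winner $i^*$. It is removed in round $r$ only if more than $\eta k$ of its at most $16k$ tests are wrong. This has probability at most
\[
2^{16k}(2e^{-t_r})^{\eta k}\le e^{-r}\eta\delta .
\]
So $i^*$ survives except with probability $\eta\delta$.

\medskip\noindent\textbf{Correctness.} Condition on step 1, and imagine that all three counts $u_j^1,u_j^2,u_j^3$ are carried out for every $j\in S$. Since the values are capped, we may also imagine here that no count stops early. Let $\bar\ell_j=\min\{\ell_j,k+\frac12\}$.

An overestimate of $\bar\ell_j$ requires a wrong report whose threshold is $\bar x_v$. An underestimate requires a wrong report on one of at most $2k+1$ fixed pairs that together contribute at least $\bar\ell_j$. Therefore
\begin{equation}\label{eq:overunder}
\prob(u_j^v>\bar\ell_j)\le2ne^{-\bar x_v},\qquad\prob(u_j^v<\bar\ell_j)\le6ke^{-x_v}.
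\end{equation}
Except with probability $24\eta\delta$, no level-3 count is an underestimate. If $\ell^*>k$, nothing is then returned. If $\ell^*\le k$, then except with a further probability $\eta\delta+6\eta\delta$, the arm $i^*$ survives and none of its counts exceeds $\ell^*$. In that case the loop returns some $j$, and $\bar\ell_j\le u_j^3\le\ell^*\le k$. So $j$ is a winner.

\medskip\noindent\textbf{Charge of step 2.} Each pair meeting $S$ is tested at most once. The number of such pairs is at most
\[
sn-s^2/2\le2k(n-k)+(2\eta k+1)n .
\]
Call a test \emph{heavy} if its charge is $\bar x_1$ rather than $x_1$. The heavy tests are those inside $S$, and those of $j\in S$ against an outside arm that $j$ does not beat.

Let $a_j$ and $\hat a_j$ be the deficits of $j$ inside $S$ as reported in step 2 and in the last screening round, respectively. Then $\hat a_j\le K$ and $\sum_{j\in S}\hat a_j=\binom s2$. These two collections of tests each contain $O(k^2)$ tests with error probability at most $2\eta$. Hence $\E\sum_{j\in S}|a_j-\hat a_j|\le C\eta k^2$. The number of outside losses and ties reported for $j$ is at most
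\[
(2(k-a_j)+1)_+\le2(K-\hat a_j)+1+2|a_j-\hat a_j| .
\]
Given the past, a heavy outside test reports a loss or a tie with probability at least $1-\eta$. Since $2sK+s-\binom s2\le2(K+1)^2$ for every $s$, the expected number of heavy tests, including the $\binom s2$ inside $S$, is at most
\[
\frac{2(K+1)^2+C\eta k^2}{1-\eta}\le(1+C\eta)2k^2+Ck .
\]
As $\bar x_1-x_1=L+\ln(n/k)$, the expected charge of step 2 is at most
\[
\big(2k(n-k)+(2\eta k+1)n\big)\ln\frac k\eta+\big((1+C\eta)2k^2+Ck\big)\Big(L+\ln\frac nk\Big).
\]
Using $n\le2(n-k)$ and $k\ln(n/k)\le n$, this is at most $(1+C\eta)\Phi(n,k,\delta)+C_\eta n(k+L)$.

\medskip\noindent\textbf{Charge of step 3.} A count stops after at most $2k+1$ reported losses and ties. As above, its expected charge at level $v$ is at most $nx_v+(2k+1)\bar x_v/(1-\eta)$. This is at most $C(n\ln k+kL)+C_\eta n$ for $v=2$, and at most $Cn(\ln k+L)+C_\eta n$ for $v=3$.

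An arm whose recount does not raise its value is selected again immediately. So an arm that reaches level 2 is returned unless $u_j^2>u_j^1$ or $u_j^3>u_j^2$. An arm that reaches level 3 is returned unless $u_j^3>u_j^2$. By \eqref{eq:overunder},
\[
\prob(u_j^2>u_j^1)\le8\eta,\qquad\prob(u_j^3>u_j^2)\le8\eta/k .
\]
The expected numbers of counts at levels 2 and 3 are thus at most $1+64\eta k$ and $2$. The decision to make a count is independent of its fresh duels, so these bounds may be multiplied by the expected charges. The result is at most $C\eta\,\Phi(n,k,\delta)+C_\eta n(k+L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The error probability is at most $(1-32\eta)\delta+32\eta\delta=\delta$. Apply Lemma \ref{lem:test} to each test, conditionally on the past, and then Lemma \ref{lem:main}. This bounds the expected number of duels of \Algo{Screen-Count} by $\big((1+C\eta)\Phi+C_\eta n(\ell+L)\big)/D$. It is run with probability at most $1-\delta+8\eta$.
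\end{proof}

\section{Proof of Theorem \ref{thm:ada}}\label{app:ada}

\begin{proof}
\textbf{Step 3 on its own.} By Lemma \ref{lem:main}, step 3 stops almost surely and errs with probability at most $\sum_r\alpha_r\delta=\delta/3$.

Let $\bP\in\cP(n,\ell,\Delta)$, and let $r_0$ be the first stage with $k_r\ge\ell^*$, so that $2^{r_0}\le2\ell$. Each run in stage $r$ makes $O(n2^r)$ tests. The expected charge is $O(n2^r(r+1))$ for the first run and $O(n2^r(r+1)L)$ for the second.

For $r<r_0$, the second run takes place with probability at most $\alpha_r$. A stage $r>r_0$ is reached with probability at most $2\alpha_{r-1}$. In expectation, all these runs contribute $O(n)$ tests and charge $O(nL)$. There remain the first runs with $r\le r_0$ and the second run of stage $r_0$. They contribute $O(n\ell)$ tests and expected charge $O(n\ell\ln(2\ell)+(n+\ell^2)L)$. By Lemma \ref{lem:test}, step 3 satisfies the bound in (i).

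Applying Theorem \ref{thm:inst}(i) to step 3 with $g=1$ now shows that
\begin{equation}\label{eq:Tbound}
T^*(\bP)\le C(n+\ell^2)/\Delta^2\qquad\text{for all }\bP\in\cP(n,\ell,\Delta).
\end{equation}

\medskip\noindent\textbf{Correctness.} Condition on step 1, and suppose that $i\notin\cC(\bP)$. The true labeling $\sigma$ is then among those checked, and $\tilde d_e(\sigma_e)\le\KL(\widetilde P_e,P_e)$. So stopping in step 2 implies
\[
\sum_em_e\KL(\widetilde P_e,P_e)\ge L+3n^2\ln L .
\]
For a fixed $s$, each value of $(\widetilde P_e)_e$ has probability at most $\exp(-\sum_em_e\KL(\widetilde P_e,P_e))$, by the method of types. Since $L\ge256$ and $w_e\le L$, we have $m_e+1\le L^3$, so there are at most $L^{3n(n-1)}$ values. There are at most $L^3/2$ choices of $s$. Step 2 therefore errs with probability at most $\delta/2$, and the total error probability is below $\delta$.

\medskip\noindent\textbf{Part (i).} We may assume $L\ge n^8$. Step 1 makes at most $L^{3/4}$ duels. If step 2 is entered, it makes at most $3L\,T^*(\widehat{\bP})+L^{3/4}=O(L^2)$ duels.

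Call the guess \emph{accurate} if all its probabilities are within $L^{-1/8}/4$ of the truth. By Hoeffding's inequality, it is inaccurate with probability at most $3n^2e^{-L^{1/4}/8}=O(L^{-3})$. So inaccurate guesses contribute $O(1)$ to the expected cost of step 2.

An accurate guess whose gaps are at least $L^{-1/8}$ has the true modes, and each of its gaps is at least two thirds of the true one. It thus lies in $\cP(n,\ell,\Delta/2)$. By \eqref{eq:Tbound}, step 2 then makes $O((n+\ell^2)L/\Delta^2)$ duels. Together with the bound for step 3, this proves (i).

\medskip\noindent\textbf{Part (ii).} Fix $\bP\in\cP_n$ and $\gamma\in(0,1)$, and let $\delta\to0$. For large $L$, every accurate guess leads to step 2, and $T^*(\widehat{\bP})=T^*(\bP)+o(1)$ by continuity.

Consider $s=\lceil(1+\gamma)L\rceil$. Each $\widetilde P_e$ is based on at least $\sqrt L$ duels, so with probability $1-o(1)$ these estimates are accurate in the same sense. Then $\tilde d_e(a)\ge(1-o(1))\hat d_e(a)$ for all $e$ and $a$, where $\hat d$ is computed from $\widehat{\bP}$. By the feasibility of $w$, every sum in the stopping rule is at least $(1-o(1))(1+\gamma)L$, which exceeds the threshold for large $L$.

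So with probability $1-o(1)$, the algorithm stops within $(1+\gamma+o(1))T^*(\bP)L$ duels. The remaining event contributes $o(L)$ to the expectation. Indeed, steps 1 and 2 cost $O(L)$ after an accurate guess, inaccurate guesses contribute $O(1)$, and step 3 uses fresh duels and has expected cost $O(L)$. Letting $\gamma\to0$ gives $\limsup\E_{\bP}[\tau]/L\le T^*(\bP)$. Theorem \ref{thm:inst}(i) gives the reverse inequality.
\end{proof}

\end{document}
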